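# Exact Passivity Bounds for Hybrid Learning Rules with Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid learning rule mixes best response with separable excess payoff rules and nondecreasing impartial pairwise comparison rules. With constant weights, such a rule is known to be $\delta$-passive, so it seeks Nash equilibria in contractive games. We determine what remains of this guarantee when the weights vary. Let $\alpha(t)>0$ be the weight of best response, and let $\lambda(t)$ be the largest logarithmic growth rate of another weight relative to it. For components with nondecreasing, locally Lipschitz rates, we bound the Nash gap by the initial storage times $\exp\int\big([\sqrt{[\lambda]_+}-\sqrt\alpha\,]_+^2-\alpha\big)dt$. For every positive $C^1$ weight schedule, this is the exact worst case over numbers of strategies, components and contractive games. For periodic schedules, convergence is guaranteed if and only if the integral over a period is nonpositive. In particular, when $\alpha$ is constant, weights that stay in a compact positive range may grow at rate $4\alpha$, and $4$ is optimal. We also give the exact periodic criterion when excess payoff rates need not be nondecreasing. Finally, with constant weights and at least three strategies, convergence tolerates small admixtures of unmodeled behavior, uniformly over bounded families of contractive games, if and only if $\alpha>0$.

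## 1. Introduction

In a population game, many agents revise their strategies according to a learning rule [2]. Hofbauer and Sandholm [3] proved that several canonical rules lead to Nash equilibrium in contractive games. Fox and Shamma [4] identified $\delta$-passivity as the property behind these proofs, and it also yields convergence under dynamic payoff mechanisms [5]. The appeal of the method is that a designer need not know the agents' rule in detail.

### 1.1 Studying Hybrid Rules That Are Neither Fixed nor Exactly Known

Sandholm [6] proposed hybrid rules, in which a revising agent draws one of several rules at random. Certório, Chang, Martins, Nuzzo and Shoukry [1] established $\delta$-passivity for convex cones of hybrid rules that include the discontinuous best response. Their guarantee rests on two idealizations: the mixing weights never change, and all behavior belongs to the listed classes. Neither is easy to verify. Indeed, changes in the use of competing heuristics are a known source of instability in economics [7].

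In potential games these idealizations are harmless, because every payoff-improving revision raises the potential. Very general hybrid rules also converge under dynamic extensions of potential games [8, 9]. Contractive games are more delicate. The storage function depends on the weights, so changing them can inject energy.

Some related facts are known. A nonseparable excess payoff rule can cycle in a contractive game [3], and varying the players' relative speeds can destroy convergence of best response in concave games [10]. Average dwell-time arguments [11] give sufficient conditions for the stability of switched systems. To our knowledge, no necessary and sufficient condition was available for hybrid rules with varying weights.

### 1.2 Contributions and Structure of the Paper

We remove both idealizations, for components with locally Lipschitz rates.

- For components with nondecreasing rates, we compute the worst-case Nash gap for every positive $C^1$ weight schedule (Theorem 1).
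- We characterize the periodic $C^1$ schedules that guarantee convergence in all contractive games, for these components (Theorem 2) and for those of [1, Theorem 2] (Theorem 3).
- For constant weights and at least three strategies, we show that a best response component is necessary and sufficient for tolerating small unmodeled behavior (Theorem 4). Necessity follows from an obstruction that applies well beyond the canonical classes (Theorem 5).

Two new tools give the first three theorems. The proofs in [1] show that the cross terms between components have a favorable sign and then discard them. We bound every cross term by a product, so that the total dissipation dominates a perfect square. Conversely, we use best response and auxiliary strategies to realize any strictly feasible periodic energy balance in a memoryless, strongly contractive game.

Sections 2 and 3 give the framework and the problem. Section 4 states the results, §5 proves them, and §6 applies them to the case study of [1].

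## 2. Framework

The population state $x$ lies in the simplex $\mathbb X\subset\mathbb R^n$, and $p\in\mathbb R^n$ is the payoff vector.

**Notation.** We write $v'$ for the transpose, $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max(a,0)$. We set
$$p^*=\max_i p_i,\qquad \bar p=x'p,\qquad \hat p_j=p_j-\bar p,\qquad g=p^*-\bar p .$$
The number $g\ge0$ is the *Nash gap*. The set of best responses is $\mathfrak B(p)=\{y\in\mathbb X: y'p=p^*\}$.

### 2.1 Learning Rules

A learning rule specifies switching rates $\mathcal T_{ij}(x,p)\ge0$. Its velocity is $\mathcal V_i=\sum_j(x_j\mathcal T_{ji}-x_i\mathcal T_{ij})$.

A *rate function* is a locally Lipschitz $\phi:\mathbb R\to[0,\infty)$ that is positive exactly on $(0,\infty)$. Its primitive vanishing at $0$ is denoted $\Phi$. Given rate functions $\phi_1,\dots,\phi_n$ and payoffs $p$, put
$$H(v)=\sum_j\Phi_j(p_j-v).$$
We use the following rules and storage functions from [1, 3]. See [12] for their interpretation as net gains from revision.

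- *Best response* (BR) has velocity $y-x$ with $y\in\mathfrak B(p)$, and storage $\mathcal S=g$.
- A *separable excess payoff target* (SEPT) rule has $\mathcal T_{ij}=\phi_j(\hat p_j)$ and $\mathcal S=H(\bar p)$.
- A *nondecreasing impartial pairwise comparison* (ND-IPC) rule has $\mathcal T_{ij}=\phi_j(p_j-p_i)$ with every $\phi_j$ nondecreasing, and $\mathcal S=\sum_ix_iH(p_i)$.

A *component* is a SEPT or ND-IPC rule. It is *monotone* if its rate functions are nondecreasing. The Brown–von Neumann–Nash (BNN) and Smith rules, with $\phi_j(\nu)=[\nu]_+$, are monotone. For every component, $\mathcal S$ is $C^1$ and $\nabla_p\mathcal S=\mathcal V$. Moreover, $p'\mathcal V>0$ when $g>0$, while $\mathcal S=0$ and $\mathcal V=0$ when $g=0$.

### 2.2 Payoff Mechanisms

A payoff trajectory is *valid* if it is locally absolutely continuous. A *game* is a Lipschitz map $\mathcal F:\mathbb X\to\mathbb R^n$, producing $p=\mathcal F(x)$. It is *contractive* if
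$$(x-z)'(\mathcal F(x)-\mathcal F(z))\le-\mu\|x-z\|^2,\qquad x,z\in\mathbb X,$$
with $\mu=0$, and *strongly contractive* if this holds with some $\mu>0$.

In a contractive game, $\dot x'\dot p\le0$ almost everywhere along every absolutely continuous path. By compactness, $g(t)\to0$ is equivalent to convergence of $x(t)$ to the set of Nash equilibria.

## 3. Time-Varying Hybrid Rules and Main Problem

A *schedule* consists of positive, locally absolutely continuous weights $\alpha,\beta_1,\dots,\beta_m$, with $m\ge1$. Given components with velocities $\mathcal V^k$ and storages $\mathcal S^k$, a *solution* is a locally absolutely continuous path in $\mathbb X$ such that, almost everywhere,
$$\dot x=\alpha(t)(y-x)+\sum_k\beta_k(t)\mathcal V^k(x,p),\qquad y\in\mathfrak B(p).\tag{1}$$
This is the Filippov solution concept of [1]. We normalize the storage of [1] by $\alpha$ and measure the drift of the weights by $\lambda$:
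$$S=g+\sum_k\frac{\beta_k}{\alpha}\mathcal S^k,\qquad \lambda_k=\frac{d}{dt}\ln\frac{\beta_k}{\alpha},\qquad\lambda=\max_k\lambda_k .$$

Unmodeled behavior is described as follows.

**Definition 1 (Robustness).** An *admixture of size* $\varepsilon$ adds to a rule arbitrary measurable rates $R_{ij}(t)\ge0$ with $\sum_{i\ne j}x_iR_{ij}\le\varepsilon g$. A rule is *robustly Nash seeking* if for every $K$ there is $\varepsilon>0$ with the following property. In every contractive game whose supremum norm and Lipschitz constant are at most $K$, every solution with an admixture of size $\varepsilon$ satisfies $g(t)\to0$.

For example, any rates with $R_{ij}\le(\varepsilon/n)[p_j-p_i]_+$ qualify. They may be imitative, biased toward some strategies, or history dependent.

> **Main Problem.** Characterize the schedules for which Nash seeking in contractive games is guaranteed, and the hybrid rules for which it is robust.

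## 4. Main Results

The answer to the first question is governed by the rate
$$\gamma:=\max_{r\ge0}\Big\{\frac{\lambda r}{1+r}-\alpha(1+r)\Big\}=\Big[\sqrt{[\lambda]_+}-\sqrt\alpha\Big]_+^2-\alpha .\tag{2}$$
The maximum is attained at $r=0$ if $\lambda\le\alpha$, and at $1+r=\sqrt{\lambda/\alpha}$ otherwise.

**Theorem 1.** *Let the components be monotone. For every schedule and valid $p$, every solution satisfies, almost everywhere,*
$$\dot S\le\alpha^{-1}\dot x'\dot p+\gamma S-\sum_k\beta_k\mathcal N^k(x,p).\tag{3}$$
*Here $\mathcal N^k:=p'\mathcal V^k-\mathcal S^k$ is continuous, nonnegative, and positive when $g>0$. Hence, in every contractive game,*
$$g(t)\le S(t)\le S(0)\exp\int_0^t\gamma .\tag{4}$$
*For every $C^1$ schedule and every $t>0$, the supremum of $g(t)/S(0)$ over all $n$, monotone components, contractive games and solutions with $S(0)>0$ equals $\exp\int_0^t\gamma$.*

Inequalities (3) and (4) hold path by path, so the weights may be generated by feedback. The next theorem shows that a positive mean of $\gamma$ permits lasting oscillation in a single game.

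**Theorem 2.** *For a $T$-periodic $C^1$ schedule, the following are equivalent.*

1. *For every $n$, all monotone components and every contractive game, all solutions converge to the set of Nash equilibria.*
2. *The schedule satisfies*
$$\int_0^T\Big[\sqrt{[\lambda]_+}-\sqrt\alpha\Big]_+^2dt\le\int_0^T\alpha\,dt .\tag{5}$$

*If (5) fails, there are $n$, monotone SEPT components and a $C^1$ strongly contractive game with a $T$-periodic solution along which $g>0$.*

**Corollary 1.** *Let $\alpha$ be constant.*

*(a) Suppose the components are monotone, each $\beta_k$ stays in a compact subset of $(0,\infty)$, and $\dot\beta_k\le4\alpha\beta_k$. Then the rule is $\delta$-passive with the time-varying storage $\alpha S$. Moreover, $g(t)\to0$ whenever $p$ is valid, bounded and uniformly continuous and $\sup_t\int_0^t\dot x'\dot p<\infty$.*

*(b) For every $\Lambda>4\alpha$, there is a periodic $C^1$ weight with $\dot\beta_1\le\Lambda\beta_1$ for which a hybrid of BR and one monotone SEPT rule cycles in a strongly contractive game.*

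Part (a) covers $\delta$-antipassive payoff dynamics [4, 5] with bounded, uniformly continuous outputs. It places no limit on how fast a weight may decrease.

**Example 1.** Let $m=1$, let $\alpha$ be constant, and let $\beta_1=e^{a\sin\omega t}$ with $a,\omega>0$. Condition (5) depends only on $a\omega/\alpha$, and its threshold is numerically about $8.6$. Thus an arbitrarily small ripple destroys the guarantee if it is fast enough.

The SEPT rules of [1] need not be monotone. This makes no difference to convergence with constant weights, but it changes the criterion under drift.

**Theorem 3.** *For a $T$-periodic $C^1$ schedule, statement 1 of Theorem 2 holds with the word "monotone" removed if and only if all ratios $\beta_k/\beta_l$ are constant and $\lambda\ge-\alpha$ at all times.*

We now turn to unmodeled behavior.

**Theorem 4.** *Let $n\ge3$. A hybrid rule (1) with arbitrary components and constant weights $\alpha,\beta_k\ge0$ is robustly Nash seeking if and only if $\alpha>0$.*

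For necessity, two fixed admixtures suffice. Let $\sigma=\pm1$ and $\{i,j,l\}=\{1,2,3\}$. Put $\chi_{ij}=1$ if $j\equiv i+1\pmod 3$, and $\chi_{ij}=-1$ otherwise. Define
$$R^\sigma_{ij}(p)=p_j-p_i+\tfrac12\sigma\chi_{ij}\big(|p_l-p_i|-|p_l-p_j|\big)\quad\text{if }p_j>p_i,$$
and $R^\sigma_{ij}=0$ otherwise. These rates are Lipschitz and lie between $\frac12$ and $\frac32$ times the Smith rates. In particular, they only produce improving switches.

**Theorem 5.** *Let $n=3$ and let $x^\circ$ be the barycenter. Let $\mathcal T$ be any locally Lipschitz learning rule with $p'\mathcal V\ge0$ and*
$$\|\mathcal V(x,p)-\mathcal V(x^\circ,p)\|=o(\|p\|)\quad\text{as }(x,p)\to(x^\circ,0).\tag{6}$$
*For every $\varepsilon>0$, at least one of the rules $\mathcal T+\varepsilon R^{\pm}$ has a nonconstant periodic solution in an affine, strongly contractive game with supremum norm and Lipschitz constant at most $2$.*

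**Example 2.** For SEPT rules, Lipschitz pairwise comparison rules, the replicator rule and their mixtures, the left side of (6) is $O(\|x-x^\circ\|\|p\|)$. Theorem 5 applies to all of them.

## 5. Auxiliary Results and Proofs

### 5.1 A Product Bound for the Cross Terms

**Lemma 1.** *Let each of $A,B$ be BR or a component. Then $-\partial_x\mathcal S^A\,\mathcal V^B\ge0$. If $g>0$ and $A$ is BR or monotone, then*
$$-\partial_x\mathcal S^A\,\mathcal V^B\ \ge\ \frac{\mathcal S^A\;p'\mathcal V^B}{g}.\tag{7}$$
*If $g>0$ and $B$ is a monotone component, then $p'\mathcal V^B>\mathcal S^B$.*

The sign statement is due to [1].

*Proof.* If $g=0$, then $\mathcal V^B$ only moves mass among strategies with payoff $p^*$, and the cross term vanishes. Assume $g>0$.

If $A$ is BR, (7) is an equality. Otherwise, let $H$ be the function associated with $A$. When $A$ is monotone, $H$ is convex with $H(p^*)=0$, so
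$$H(v)/(p^*-v)\ \text{ is nonincreasing on }v<p^*.\tag{8}$$

*Case 1: $A$ is SEPT.* The left side of (7) equals $-\frac{dH}{dv}(\bar p)\,p'\mathcal V^B\ge0$. If $A$ is monotone, convexity gives $-\frac{dH}{dv}(\bar p)\ge H(\bar p)/g$, which proves (7).

*Case 2: $A$ is ND-IPC and $B$ is BR or SEPT.* Write $\mathcal V^B=\sum_jf_j(e_j-x)$, where $f_j\ge0$ vanishes unless $\hat p_j>0$. For such $j$, (8) and Jensen's inequality give
$$H(p_j)\le H(\bar p)(1-\hat p_j/g)\le\mathcal S^A(1-\hat p_j/g).$$
The left side of (7) is $\sum_jf_j(\mathcal S^A-H(p_j))$. It is therefore at least $\mathcal S^A\sum_jf_j\hat p_j/g$, which is the right side.

*Case 3: both are ND-IPC.* Put $w_i=p^*-p_i$. For $w_i>0$, set
$$a_i=H(p_i)/w_i,\qquad b_i=\sum_j\phi_j^B(w_i-w_j)\,[1-w_j/w_i]_+ .$$
Both are nondecreasing functions of $w_i$. By (8), $H(p_i)-H(p_j)\ge a_i(p_j-p_i)$ when $p_j>p_i$. Hence the left side of (7) is at least $\sum_ix_iw_ia_ib_i$. Chebyshev's sum inequality, with probabilities $x_iw_i/g$, bounds this below by
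$$g^{-1}\Big(\sum_ix_iw_ia_i\Big)\Big(\sum_ix_iw_ib_i\Big)=g^{-1}\mathcal S^A\,p'\mathcal V^B .$$

Finally, a nondecreasing rate function satisfies $\nu\phi(\nu)>\Phi(\nu)$ for $\nu>0$. Summing this inequality over the terms of $\mathcal S^B$ proves the last claim. ∎

### 5.2 Realizing an Energy Balance in a Contractive Game

Write $d(t_1,t_2)$ for the distance on the circle $\mathbb R/T\mathbb Z$. The following extension lemma is proved in the Appendix.

**Lemma 2.** *Let $x:\mathbb R/T\mathbb Z\to\mathbb X$ be $C^2$ and $p:\mathbb R/T\mathbb Z\to\mathbb R^n$ be $C^1$. Suppose that, for some $c>0$ and all $t_1,t_2$,*
$$C(t_1,t_2):=(x(t_2)-x(t_1))'(p(t_2)-p(t_1))\le-c\,d(t_1,t_2)^2.\tag{9}$$
*Then there is a $C^1$ strongly contractive game with $\mathcal F(x(t))-p(t)\in\mathbb R\mathbf 1$ for all $t$.*

Adding a multiple of $\mathbf 1$ to $p$ changes neither (1) nor $g$ nor $S$.

**Lemma 3.** *Consider a $T$-periodic $C^1$ schedule with $\alpha\equiv1$, and a $T$-periodic $C^1$ function $E$. Suppose that for each $t$ there are an index $k$, a number $q\ge0$ and a $C^1$ function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ such that, at time $t$,*
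$$\begin{aligned}q&<E-\beta_k\Phi(q),\\ \dot E&<\dot\beta_k\Phi(q)-\big(1+\beta_k\phi(q)\big)\big(E-\beta_k\Phi(q)+\beta_k\phi(q)q\big).\end{aligned}\tag{10}$$
*Then there are $n$, SEPT components and a $C^1$ strongly contractive game with a $T$-periodic solution along which $g>0$. The components are monotone if the functions $\phi$ are nondecreasing. At finitely many prescribed times, both $g$ and $S$ can be made arbitrarily close to $E$.*

*Proof.* We use *target* strategies, which attract the SEPT revisions, and *clock* strategies, which best responders adopt in turn.

**Step 1: Target strategies.** For fixed $(k,q,\phi)$, conditions (10) are open in $t$. We can therefore divide the circle into closed intervals $I_1,\dots,I_L$ such that one triple $(k_j,\bar q_j,\phi_j)$ satisfies both conditions on $I_j$, with a common margin $2\eta>0$. Include the prescribed times among the endpoints.

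Choose smooth functions $q_j(t)\in[0,\bar q_j]$, supported in the interior of $I_j$, that equal $\bar q_j$ on all of $I_j$ except a *transition set* of small measure. Put
$$f_j=\beta_{k_j}\phi_j(q_j),\qquad u=1+\sum_jf_j,\qquad g_0=E-\sum_j\beta_{k_j}\Phi_j(q_j).$$
Then $g_0\ge q_j+2\eta$ for all $j$. For a $C^1$ function $v$, define
$$D[v]=\dot v+uv+\sum_jf_j(\dot q_j+uq_j).$$
The terms containing $\dot q_j$ cancel in
$$D[g_0]=\dot E-\sum_j\dot\beta_{k_j}\Phi_j(q_j)+u\Big(g_0+\sum_jf_jq_j\Big).$$
Thus $D[g_0]$ and $u$ are bounded independently of the transitions. By (10), $D[g_0]\le-2\eta$ outside the transition sets.

Let $e=[D[g_0]+2\eta]_+$, let $\bar e$ be its mean, and define the periodic $C^1$ function $g(t)=g_0(t)-\int_0^t(e-\bar e)$. Then
$$|g-g_0|\le T\bar e,\qquad D[g]\le-2\eta+\bar e\,(1+T\max u).$$
Shrinking the transition sets makes $\bar e$ arbitrarily small. We may therefore assume that $g>q_j$ for all $j$ and that $D[g]\le-\eta$.

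Put $Z(t)=\exp\int_0^tu$. By uniform continuity, there is $h\in(0,T/2)$ such that
$$\frac{d}{db}\Big(Z(b)\Big[g(b)+\sum_jf_j(a)q_j(b)\Big]\Big)\le-\frac\eta2Z(b)\quad\text{when }|a-b|\le h.\tag{11}$$

**Step 2: Clock strategies.** Choose $N$ so that $\Delta=T/N\le h/6$. For $i\in\mathbb Z/N\mathbb Z$, choose smooth periodic functions as follows.

- The $y_i\ge0$ sum to one, and $y_i$ is supported in $[(i-1)\Delta,(i+1)\Delta]$.
- Each $\pi_i\in[0,1]$ equals $1$ outside $((i+1)\Delta,(i+5)\Delta)$ and vanishes on $[(i+2)\Delta,(i+4)\Delta]$.

In particular, $\pi_iy_{i+3}\equiv0$.

Let $n=L+N$. Let $f(t)\in\mathbb R^n$ have entries $f_j$ on the targets and $y_i$ on the clocks, so that $\mathbf 1'f=u$. The periodic solution of $\dot x=f-ux$ is
$$x(t)=Z(t)^{-1}\int_{-\infty}^tZ(a)f(a)\,da.\tag{12}$$
It is $C^2$, lies in $\mathbb X$, and has positive clock entries. Assign the payoffs
$$p_j=q_j\ \text{ (targets)},\qquad p_i=\pi_ig-\kappa\,y_{i+3}\ \text{ (clocks)},$$
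where
$$\kappa=\frac{\sum_jq_jx_j+g\sum_i\pi_ix_i}{\sum_iy_{i+3}x_i}\ge0 .$$

These payoffs are $C^1$ and satisfy $x'p\equiv0$. Hence $\hat p=p$, and the positive parts of the payoffs are $q_j$ and $\pi_ig$. The largest payoff is $g$, and every clock with $y_i>0$ attains it. Thus $g$ is the Nash gap, and $y$, padded with zeros, belongs to $\mathfrak B(p)$.

Give component $k$ the rate $\phi_j$ on each target with $k_j=k$, and provisionally the rate zero on all other strategies. Then $(x,p)$ satisfies (1).

**Step 3: Contractivity.** For all $a$ and $t$,
$$f(a)'p(t)\le g(t)+\sum_jf_j(a)q_j(t),\quad\text{with equality if }t\le a\le t+T-h.\tag{13}$$
To see the equality, suppose a clock has $p_i(t)<g(t)$. Then $t\in((i+1)\Delta,(i+5)\Delta)$ modulo $T$, so $y_i$ vanishes on $[t,t+T-6\Delta]$.

For $t_1<t_2\le t_1+T-h$, equations (12), (13) and $x'p\equiv0$ give
$$Z(t_2)\,x(t_2)'p(t_1)=\int_{t_1}^{t_2}Z(a)f(a)'p(t_1)\,da>0 .$$
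If also $t_2-t_1\ge h$, the same argument applies to the pair $(t_2,t_1+T)$. Hence
$$C(t_1,t_2)=-x(t_2)'p(t_1)-x(t_1)'p(t_2)<0$$
on the compact set where $d(t_1,t_2)\ge h$.

If $0<t_2-t_1<h$, use the equality in (13) at $t_1$, the inequality at $t_2$, and then (11):
$$\begin{aligned}Z(t_1)Z(t_2)\,C(t_1,t_2)&=\int_{t_1}^{t_2}Z(a)f(a)'\big(Z(t_2)p(t_2)-Z(t_1)p(t_1)\big)\,da\\&\le-\frac\eta2\Big(\int_{t_1}^{t_2}Z\Big)^2 .\end{aligned}$$
Together, the two estimates prove (9).

**Step 4: Positive rates.** Add $\epsilon[\nu]_+$ to every rate of every component. The results are rate functions, and monotonicity is preserved. Keep $g,q_j,\pi_i,y_i$ fixed, so that the positive part $[p]_+$ remains the same prescribed $C^1$ function. Replace $f$ by $f+\epsilon(\sum_k\beta_k)[p]_+$, and recompute $u=\mathbf 1'f$, $Z$, $x$, $\kappa$ and $p$ by the formulas above.

The new pair satisfies (1) exactly and tends to the old pair in $C^1$ as $\epsilon\to0$. Therefore (9) persists for small $\epsilon$, with a smaller $c$, and Lemma 2 supplies the game. At the prescribed times all $q_j$ vanish, so $|g-E|\le T\bar e$ and $S=g+O(\epsilon)$. ∎

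### 5.3 Proof of Theorem 1

At almost every time, $\frac{d}{dt}p^*=y'\dot p$ for every $y\in\mathfrak B(p)$. Since $\nabla_p\mathcal S^k=\mathcal V^k$,
$$\dot S\le\alpha^{-1}\dot x'\dot p+\lambda(S-g)+\partial_xS\,\dot x .\tag{14}$$
If $g=0$, then $S$, the $\mathcal N^k$ and $\partial_xS\,\dot x$ all vanish, and (3) holds.

If $g>0$, sum (7) over all pairs of rules and use $S\ge g$:
$$-\partial_xS\,\dot x\ge\frac Sg\,p'\dot x=\frac Sg\Big(\alpha S+\sum_k\beta_k\mathcal N^k\Big)\ge\frac{\alpha S^2}{g}+\sum_k\beta_k\mathcal N^k .$$
With $r=S/g-1\ge0$,
$$\lambda(S-g)-\frac{\alpha S^2}{g}=\Big(\frac{\lambda r}{1+r}-\alpha(1+r)\Big)S\le\gamma S .$$
This proves (3), and (4) follows from Gronwall's inequality.

For the lower bounds, the time change $d\tau=\alpha\,dt$ replaces the weights by $1$ and $\beta_k/\alpha$. It preserves $S$ and $\gamma\,dt$. We may therefore assume $\alpha\equiv1$.

**Claim.** *For a periodic $C^1$ schedule, every positive periodic $C^1$ function with $\dot E<\gamma E$ satisfies (10) with nondecreasing functions $\phi$.*

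At a given time, choose $k$ with $\lambda_k=\lambda$ and a maximizer $r$ in (2). Take $0<q<E/(1+r)$ and a nondecreasing $\phi$ with $\beta_k\phi(q)=r$. Then $\beta_k\Phi(q)\le rq$, which gives the first inequality of (10). Now let $q$ approach $E/(1+r)$ and let $\phi$ approach a step at zero, so that $\beta_k\Phi(q)-rq\to0$. The right side of the second inequality tends to $\gamma E$. This proves the claim.

Fix a horizon $t$. Extend the weights from $[0,t]$ to a $T$-periodic $C^1$ schedule with $T>t$ and $\int_0^T\gamma>0$. Since $\gamma\ge[\lambda]_+/2-2$, this is achieved by letting $\beta_1$ oscillate rapidly in $(t,T)$.

Choose a continuous, positive, periodic $\zeta$ with $\int_0^T\zeta=\int_0^T\gamma$ and with $\int_0^t\zeta$ arbitrarily small. Apply the claim and Lemma 3 to $E(\cdot)=\exp\int_0^{\cdot}(\gamma-\zeta)$, with prescribed times $0$ and $t$. Then $g(t)/S(0)$ comes arbitrarily close to $\exp\int_0^t\gamma$. ∎

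### 5.4 Proofs of Theorem 2, Corollary 1 and Theorem 3

We use the following consequence of Barbălat's lemma.

(B) Let $W(x,p)\ge0$ be continuous and positive when $g>0$. If $(x,p)$ is bounded and uniformly continuous and $\int_0^\infty W<\infty$, then $g(t)\to0$.

*Proof of Theorem 2.* Let $\bar\gamma$ be the mean of $\gamma$, so that (5) reads $\bar\gamma\le0$. The function $E(t)=\exp\int_0^t(\gamma-\bar\gamma)$ is positive and periodic.

If $\bar\gamma\le0$, then in a contractive game (3) gives $\frac d{dt}(S/E)\le-\beta_1\mathcal N^1/E$. Hence $\int_0^\infty\mathcal N^1<\infty$, and (B) applies. If $\bar\gamma>0$, normalize $\alpha\equiv1$. Then $\dot E<\gamma E$, so the claim and Lemma 3 give the periodic solution. ∎

*Proof of Corollary 1.* By (2), $\gamma\le0$ exactly when $\lambda\le4\alpha$. Under the assumptions of (a), inequality (3) gives $\alpha\dot S\le\dot x'\dot p-\alpha\beta_1\mathcal N^1$. Integrate and apply (B).

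For (b), take a smooth periodic $\lambda\le\Lambda$ with mean zero that equals $\Lambda$ outside a short interval. Let $\beta_1=\exp\int\lambda$. We always have $\gamma\ge-\alpha$, and $\gamma=\Lambda-2\sqrt{\alpha\Lambda}>0$ outside that interval. If the interval is short enough, (5) fails. ∎

*Proof of Theorem 3.* Put $\tilde\gamma=\max(\lambda,-\alpha)$. Each $\lambda_k$ is continuous, has mean zero, and is at most $\tilde\gamma$. Hence $\tilde\gamma$ has nonnegative mean. The mean is zero exactly when $\lambda_k\equiv\tilde\gamma$ for every $k$, which is the stated condition.

The sign statement of Lemma 1 gives
$$\partial_xS\,\dot x\le-p'\dot x=-\alpha g-\sum_k\beta_kp'\mathcal V^k .\tag{15}$$
In a contractive game, (14) then yields $\dot S\le\tilde\gamma S-\beta_1p'\mathcal V^1$. If $\tilde\gamma$ has mean zero, convergence follows as in Theorem 2, with $W=p'\mathcal V^1$.

If the mean is positive, normalize $\alpha\equiv1$ and choose a positive periodic $E$ with $\dot E<\tilde\gamma E$. At a time when $\lambda\le-1$, conditions (10) hold with $q=0$. At any other time, take $k$ with $\lambda_k=\lambda$, a small $q>0$, and $\phi$ supported in $(0,q)$ with $\beta_k\Phi(q)=E-2q$. The first inequality of (10) holds. The right side of the second is $\lambda(E-2q)-2q$, which tends to $\tilde\gamma E$ as $q\to0$. Lemma 3 gives a periodic solution with $g>0$. ∎

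### 5.5 Proofs of Theorems 4 and 5

*Proof of Theorem 5.* Write $z=x-x^\circ$ and
$$Jz=(z_2-z_3,\ z_3-z_1,\ z_1-z_2)'/\sqrt3 .$$
On the plane $\mathbf 1^\perp$, the map $J$ is a quarter turn. For $p\perp\mathbf 1$, the velocity of $R^\sigma$ at $x^\circ$ is
$$p+\sigma c_0Jp,\qquad c_0=\sqrt3/6 .$$
By cyclic symmetry, this only needs to be checked for the orders $p_1<p_2<p_3$ and $p_2<p_1<p_3$, where it follows by substitution.

Consider the rock–paper–scissors games $\mathcal F^\sigma(x)=-\sigma Jz-\mu z$ with $0<\mu\le1$. Each is strongly contractive, satisfies the stated bounds, and has $x^\circ$ as its only equilibrium.

Continuity and $p'\mathcal V\ge0$ imply $\mathcal V(x^\circ,0)=0$. Put
$$U(p)=\mathcal V(x^\circ,p)+\varepsilon p,\qquad Y^\sigma(z)=U(-\sigma Jz).$$
Near zero, $p'U(p)\ge\varepsilon\|p\|^2$ and $\|U(p)\|\le M\|p\|$ for some $M$. Solutions of $\dot z=Y^\sigma(z)$ therefore turn with angular speed $\omega\in[\varepsilon,M]$, while $\ln\|z\|$ changes at a rate $\varrho\in[-M,M]$. During one turn, $\|z\|$ changes by at most a fixed factor.

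If $z(t)$ is a solution for $Y^+$, then $-z(-t)$ is a solution for $Y^-$. Take a one-turn arc of $Y^+$ very close to zero. Either this arc or its reversed copy ends at a radius no smaller than its starting radius. Fix the corresponding $\sigma$ and arc.

By (6), the vector field of $\mathcal T+\varepsilon R^\sigma$ in the game $\mathcal F^\sigma$ is
$$Y^\sigma(z)+c_0\varepsilon z+\xi(z),\qquad\|\xi(z)\|\le\big(o(1)+O(\mu)\big)\|z\|\quad\text{as }z\to0 .$$
Its derivative of $\ln\|z\|$ with respect to the angle turned is $(\varrho+c_0\varepsilon)/\omega+o(1)+O(\mu)$. If the arc and $\mu$ are small enough, this exceeds the corresponding derivative $\varrho/\omega$ for $Y^\sigma$. By scalar comparison, the closed-loop solution from the start of the arc completes one turn at a strictly larger radius.

This turn and the transversal radial segment joining its endpoints form a Jordan curve around $x^\circ$. The solution remains outside that curve afterward. There is no rest point other than $x^\circ$, because $R^\sigma$ makes $p'\dot x>0$ whenever $g>0$. The Poincaré–Bendixson theorem gives a nonconstant periodic solution. ∎

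*Proof of Theorem 4.* Suppose $\alpha=0$. Extend $\mathcal F^\sigma$ to $n$ strategies by using the same formula in $(x_1,x_2,x_3)$ and setting $\mathcal F_j=-2-\mu x_j$ for $j>3$. Extend $R^\sigma$ by zero. These games are strongly contractive, with bounds depending only on $n$.

The face spanned by the first three strategies is invariant, because on it the other strategies have strictly lower payoffs. On this face the hybrid rule satisfies the hypotheses of Theorem 5. Since $\varepsilon R^\sigma$ has size $3\varepsilon$ and $\varepsilon$ is arbitrary, the rule is not robustly Nash seeking.

Suppose $\alpha>0$, and fix $K$. Write $\dot x=V+v$, where $V$ is the right side of (1) and the admixture contributes $\|v\|\le2\varepsilon g$. For $\varepsilon\le1$, the quantities $\dot x$, $\dot p$ and $\partial_xS$ are bounded in terms of $K$ and the rule. Applying (15) to $V$ gives
$$\dot S=\alpha^{-1}(\dot x-v)'\dot p+\partial_xS\,(V+v)\le-(\alpha-C_1\varepsilon)\,g .$$
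The formulas in §2.1 give $S\le C_2g$ for bounded payoffs. Both constants depend only on $K$ and the rule. If $\varepsilon<\alpha/C_1$, then $S$ and $g$ decay exponentially. ∎

## 6. Case Study

The commuting example of [1] is a contractive weighted congestion game, simulated there with the rule $\frac13(\mathcal T^{\rm BR}+\mathcal T^{\rm Smith}+\mathcal T^{\rm BNN})$. Keep the best response weight at $\frac13$, and let the other two weights vary in a compact positive range, possibly in response to traffic.

If their logarithmic growth rates are at most $\frac13$, Theorem 1 gives $g(t)\le S(0)e^{-t/3}$. By Corollary 1, convergence persists for growth rates up to $\frac43$. Neither statement depends on the latency functions, provided the game stays contractive.

With constant weights, the rule tolerates a small amount of imitation or biased comparison by Theorem 4. Without its best response term, it has no such margin that holds uniformly over bounded families of contractive games.

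## 7. Conclusions

The weight of best response determines how much a hybrid rule may drift. For monotone components, (2) is the exact worst-case rate and (5) is the exact test for periodic $C^1$ schedules. For constant weights and $n\ge3$, best response is also necessary and sufficient for robustness to small unmodeled behavior.

The exactness in Theorems 1–3 concerns the worst case over components and numbers of strategies. Our extremal examples use SEPT components, a number of strategies that depends on the schedule, and solutions that slide along payoff ties. The exact thresholds for a fixed component, such as Smith's rule, or for a fixed number of strategies may be larger, and we have not determined them.

## Appendix: Proof of Lemma 2

We use Kirszbraun's theorem [13]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Its use for monotone maps goes back to Minty [14].

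Work in the affine hull of $\mathbb X$, and project $p$ onto $\mathbf 1^\perp$. By (9), $x$ is injective and $\dot x'\dot p\le-c$, so $x$ is an embedded $C^2$ curve. Near the curve, the parameter $\vartheta(z)$ of the nearest point is $C^1$. Put
$$F_1(z)=p(\vartheta(z))-M\big(z-x(\vartheta(z))\big).$$
On the curve, for $v=a\dot x+\nu$ with $\nu\perp\dot x$,
$$v'DF_1v=a^2\dot x'\dot p+a\nu'\dot p-M\|\nu\|^2 .$$
For large $M$, this form is uniformly negative definite on the curve. It remains so on a tube of some radius $2\rho$.

On a sufficiently thin closed tube $\mathcal U$, the map $F_1$ is Lipschitz and strongly contractive. For points at distance at most $\rho$, integrate $DF_1$ along the segment between them. For points farther apart, use (9) and continuity.

For small $\tau>0$, the map $z\mapsto z+\tau F_1(z)$ therefore has Lipschitz constant less than one on $\mathcal U$. Extend it to a map $G$ of the affine hull by Kirszbraun's theorem. Then $F_2=(G-\mathrm{id})/\tau$ is Lipschitz, strongly contractive, and equal to $F_1$ on $\mathcal U$.

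A mollification $F_3$ of $F_2$ has the same contractivity constant and is uniformly as close to $F_2$ as desired. Let $\theta\in[0,1]$ be a smooth cutoff supported in the interior of $\mathcal U$ and equal to one on the curve. Set $\mathcal F=\theta F_1+(1-\theta)F_3$. Then
$$D\mathcal F=\theta DF_1+(1-\theta)DF_3+(F_1-F_3)D\theta$$
is uniformly negative definite once the last term is small enough. The restriction of $\mathcal F$ to $\mathbb X$ is the required game. ∎
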